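\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bdry}{\partial}
\newcommand{\DoF}{\mathrm{DoF}}
\newcommand{\qed}{\hfill\raisebox{1.2mm}{\fbox{}}}

{\theorembodyfont{\rmfamily}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}}

\title{\bf Robust signal decompositions on the circle\\ by counting endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A step function on the circle with nonnegative integer values can be written, up to finitely many points, as a sum of indicator functions of closed planar disks. K\"ose and Liberzon characterized the decompositions of this kind that are robust to perturbations and those that maximize the degrees of freedom, and determined how many disks meeting the circle the latter can contain. They also gave the number of robust decompositions, provided that one exists and that the minimum of the function is large enough. We give a short, self-contained proof of these results. Robustness is settled by counting discontinuities, and the rest follows from one construction and one identity for the endpoints of arcs. As a supplement we remove the restriction on the minimum: whenever a robust decomposition exists, the number of them, distinguished by the sets that the disks cut out of the circle, is an explicit alternating sum.
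\end{abstract}

\section{Introduction}

Picture a robot that patrols a circular track near some fixed beacons, each of which can be heard within a disk of unknown center and radius. The robot records only how many beacons it hears, and its readings are unreliable at the moments when this number changes. Which arrangements of beacons explain the record? Which of them would still produce the same succession of readings if the disks moved a little? How many such arrangements are there?

These questions were posed and studied by K\"ose and Liberzon~\cite{KL}. Their main result is a description of the robust arrangements and of those with the most degrees of freedom, stated as Propositions~3.2, 5.2 and 6.1--6.3 of that paper. We know of no other treatment of it. Their argument counts boundary points in the robust case, characterizes a larger class of arrangements, and transfers the count to that class by a perturbation, using a stability lemma for excursion sets. Degrees of freedom are then handled by replacing disks case by case. The proofs of several lemmas, and of Propositions~6.2 and~6.3, are omitted there.

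We prove all five propositions by a shorter route. After the characterization of robustness, no further perturbation and no replacement argument is needed. We write down one family of decompositions and compare every other decomposition with it, by counting the arcs that start at each point.

Several ingredients come from earlier work. The use of excursion sets to count targets is due to Baryshnikov and Ghrist~\cite{BG}, and our endpoint count is a one-dimensional form of their Euler integral. On a line, counting intervals by the upward jumps of their sum is a familiar device; see, e.g., \cite{BHEW,Son}. The two extreme cases of our construction appear in~\cite[Figure~4 and Procedure~2]{KL}, and the idea of pairing upward with downward jumps is indicated in~\cite[Section~6]{KL}. Our supplementary formula applies a classical argument of rook theory~\cite{GJW,GR}, related to the enumeration of juggling patterns~\cite{BEGW}. No result from these papers is assumed below.

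The results are arranged as follows. Section~\ref{s-prelim} fixes the terminology. In Section~\ref{s-robust} we show that robustness is equivalent to general position (Proposition~\ref{p-robust}). Section~\ref{s-top} contains the construction and the endpoint identity (Lemmas~\ref{l-build} and~\ref{l-count}). From these we read off, in Section~\ref{s-dof}, which decompositions maximize the degrees of freedom (Proposition~\ref{p-dof}). In Section~\ref{s-count} we find their possible sizes (Proposition~\ref{p-size}), generate them all, and obtain the factorial count of robust decompositions under the hypotheses of~\cite{KL} (Proposition~\ref{p-count}). This completes the proof of the main result. The last subsection, on which nothing else depends, treats the case left open in~\cite{KL}, where a robust decomposition exists but the minimum of the function is small (Proposition~\ref{p-general}).

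\section{Signal functions and their traces}\label{s-prelim}

The \emph{signal} $h$ with data $(m,r)\in\R^2\times\R$ is the indicator function of the disk $\{x:|x-m|\le r\}$, restricted to the unit circle $S^1$. Its \emph{trace} is the intersection of the disk with $S^1$, and $\bdry h$ is the intersection of the boundary of the disk with $S^1$. An \emph{arc} $[a,b]$ is closed, runs counterclockwise from $a$ to $b$, and has $a\ne b$. One-sided limits $h(x^-)$, $h(x^+)$ refer to the same orientation.

On $S^1$ the distance to $m$ ranges from $r_-:=\big|1-|m|\big|$ to $r_+:=1+|m|$. So there are three kinds of signals.
\begin{itemize}
\item If $r<r_-$ or $r>r_+$, then $\#\bdry h=0$ and the trace is, respectively, empty or $S^1$.
\item If $r_-<r<r_+$, then $\#\bdry h=2$ and the trace is an arc, with endpoints at the angles
\begin{equation}\label{e-ends}
\arg m\pm\arccos\frac{1+|m|^2-r^2}{2|m|}\,.
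\end{equation}
We call $h$ an \emph{arc signal}.
\item If $r\in\{r_-,r_+\}$, then $\#\bdry h\in\{1,\infty\}$ and the trace is a point or $S^1$. We call $h$ \emph{degenerate}.
\end{itemize}
A signal is \emph{full} if its trace is $S^1$ and \emph{active} if its trace is nonempty. Every arc is the trace of an arc signal centered at its midpoint, and $(m,r)=(0,2)$ gives a nondegenerate full signal.

Throughout, $f:S^1\to\{0,1,2,\dots\}$ is piecewise constant with finitely many discontinuities. For $v=(m_1,r_1,\dots,m_n,r_n)\in\R^{3n}$, let $H_n(v):=h_1+\dots+h_n$ be the sum of the corresponding signals.

\begin{Definition}
The sum $H_n(v)$ is a \emph{decomposition} of $f$ if it equals $f$ outside a finite set.
\end{Definition}

\section{Robust decompositions}\label{s-robust}

The \emph{sequence} of $H_n(v)$ is the cyclic list of its values between consecutive discontinuities. It has a single entry if there are no discontinuities.

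\begin{Definition}
We say that $H_n(v)$ is \emph{robust} if $H_n(v')$ has the same sequence for all $v'$ in a neighborhood of $v$. It is in \emph{general position} if $\#\bdry h_i\in\{0,2\}$ for all $i$ and the sets $\bdry h_i$ are pairwise disjoint.
\end{Definition}

\begin{Proposition}\label{p-robust} \cite[Proposition~3.2]{KL}
$H_n(v)$ is robust if and only if it is in general position.
\end{Proposition}

\textbf{Proof.} Let $q$ be the number of signals with $\bdry h_i\ne\emptyset$. An arc signal has two discontinuities, a degenerate signal has at most one, and the others have none. Hence $H_n(v)$ has exactly $2q$ discontinuities if and only if it is in general position.

\noindent(if) Near $v$ the strict inequalities between $r_i$ and $r_\pm$ persist. The $2q$ distinct endpoints~\eqref{e-ends} move continuously, so they keep their cyclic order. This order and the number of full signals determine the sequence.

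\noindent(only if) We may assume $q\ge1$. Turn each degenerate signal into an arc signal by moving $m$ off the origin, if necessary, and $r$ into $(r_-,r_+)$. Then rotate the arc signals about the origin one at a time, avoiding the finitely many angles at which two endpoints coincide. These moves can be arbitrarily small, and they produce a sequence of length $2q$. By robustness, $H_n(v)$ itself has $2q$ discontinuities.~\qed

\section{Excursion sets and endpoints}\label{s-top}

Put $g(x):=\max\{f(x^-),f(x^+)\}$; this is the function $\langle\bar f\rangle$ of~\cite{KL}. The function $g$ and all decompositions of $f$ have the same one-sided limits as $f$.

\begin{Definition}
A decomposition $H$ of $f$ is \emph{properly upper semicontinuous} (properly u.s.c.) if $H(x)=\max\{H(x^-),H(x^+)\}$ for all $x$, that is, if $H=g$.
\end{Definition}

Let $\bar f_*:=\min g$ and $\bar f^*:=\max g$. For an integer $k$ with $\bar f_*<k\le\bar f^*$, the excursion set $E_k:=\{g\ge k\}$ is the union of the closures of the open intervals on which $f\ge k$, and it is neither empty nor $S^1$. It therefore consists of finitely many disjoint arcs, say $\tau_k+1$, separated by as many gaps. Set
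\[
\tau:=\sum_k\tau_k,\qquad p:=\sum_k(\tau_k+1)=\bar f^*-\bar f_*+\tau .
\]

\begin{Lemma}\label{l-build}
For every integer $c$ with $\max\{0,\bar f_*-\tau\}\le c\le\bar f_*$, the function $g$ is a sum of $p$ arc signals and $c$ nondegenerate full signals.
\end{Lemma}

\textbf{Proof.} Write $\bar f_*-c=\sum_k s_k$ with integers $0\le s_k\le\tau_k$. Extend each component of $E_k$ counterclockwise over the next $s_k$ gaps and the next $s_k$ components. It misses at least one gap, so it is still an arc. These arcs cover each gap $s_k$ times and each component $s_k+1$ times, so their indicators add up to $\one_{E_k}+s_k$. Summing over $k$ gives $p$ arcs with total $(g-\bar f_*)+(\bar f_*-c)=g-c$.~\qed

We agree that a one-point trace both starts and ends at its point, while $\emptyset$ and $S^1$ start and end nowhere. For a single signal, $h(x)-h(x^-)$ is $1$ if the trace starts at $x$ and $0$ otherwise; likewise $h(x)-h(x^+)$ detects the end. Adding over the signals of a decomposition $H$ gives
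\begin{equation}\label{e-key}
\begin{aligned}
H(x)-f(x^-)&=\#\{\text{traces that start at }x\},\\
H(x)-f(x^+)&=\#\{\text{traces that end at }x\}.
\end{aligned}
\end{equation}

\begin{Lemma}\label{l-count}
Every decomposition $H$ of $f$ satisfies $H\ge g$ and has exactly
\[
p+\sum_{x\in S^1}\big(H(x)-g(x)\big)
\]
nonconstant signals. If $H=g$, all of these are arc signals.
\end{Lemma}

\textbf{Proof.} Both counts in~\eqref{e-key} are nonnegative, so $H\ge g$. By the first, $H$ has $\sum_x(H(x)-f(x^-))$ nonconstant signals. For a decomposition from Lemma~\ref{l-build} this says $p=\sum_x(g(x)-f(x^-))$, and subtraction gives the formula. If $H=g$, then one of the two counts vanishes at each $x$, so no trace is a point.~\qed

\begin{Corollary}\label{c-pusc}
Robust decompositions are properly u.s.c. A properly u.s.c.\ decomposition has exactly $p$ arc signals, and its other active signals are full. Their number $c$ satisfies $\max\{0,\bar f_*-\tau\}\le c\le\bar f_*$.
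\end{Corollary}

\textbf{Proof.} In general position one of the counts in~\eqref{e-key} vanishes at each $x$, so $H=g$. The rest follows from Lemma~\ref{l-count} and $c\le g\le c+p$, because $\bar f^*-p=\bar f_*-\tau$.~\qed

\section{Degrees of freedom}\label{s-dof}

Following~\cite{KL}, let $\rho(h)$ be $3$ if $\#\bdry h=0$, $1$ if $\#\bdry h\in\{1,2\}$, and $0$ if $\#\bdry h=\infty$. For $N\ge n$ define
\[
\DoF_N(H_n(v)):=3(N-n)+\sum_{i=1}^n\rho(h_i)=3N-\sum_{i=1}^n\big(3-\rho(h_i)\big).
\]

\begin{Proposition}\label{p-dof} \cite[Proposition~5.2]{KL}
Let $H_n(v)$ be a decomposition of $f$ and let $N\ge n$. It maximizes $\DoF_N$ among the decompositions of $f$ with at most $N$ signals if and only if it is properly u.s.c.\ and has no degenerate signal. The maximum is $3N-2p$.
\end{Proposition}

\textbf{Proof.} The term $3-\rho(h_i)$ is $2$ for a nonconstant signal, positive for a degenerate full signal, and $0$ otherwise. By Lemma~\ref{l-count}, $\DoF_N\le3N-2p$, with equality exactly when the sum is $g$ and no signal is degenerate. The same lemma gives $n\ge\max\{p,\bar f^*\}$. So the bound is attained with at most $N$ signals, since Lemma~\ref{l-build} with the least $c$ uses $\max\{p,\bar f^*\}$ of them.~\qed

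The condition does not involve $N$, and we call these decompositions \emph{maximizers}. By Proposition~\ref{p-robust} and Corollary~\ref{c-pusc}, every robust decomposition is a maximizer.

\section{Generating and counting decompositions}\label{s-count}

From now on we discard inactive signals. Since infinitely many disks have the same trace, we also identify decompositions that have the same traces with the same multiplicities. This is the convention behind the count in~\cite{KL}.

\begin{Proposition}\label{p-size} \cite[Propositions~6.1 and~6.2]{KL}
A maximizer with exactly $n$ signals exists if and only if
\[
\max\{\bar f^*,\ \bar f^*-\bar f_*+\tau\}\le n\le\bar f^*+\tau .
\]
\end{Proposition}

\textbf{Proof.} With $n=p+c$, this is the range of $c$ that is necessary by Corollary~\ref{c-pusc} and sufficient by Lemma~\ref{l-build}.~\qed

By~\eqref{e-key}, the arcs of all maximizers have the same starting points $a_1,\dots,a_p$ and the same ending points $b_1,\dots,b_p$. A point $x$ occurs $g(x)-f(x^-)$ times in the first list and $g(x)-f(x^+)$ times in the second, so it never occurs in both. It remains to choose how the two lists are paired.\smallskip

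\textbf{Procedure 1}
\begin{enumerate}
\item Choose a permutation $\sigma$ of $\{1,\dots,p\}$ and take arc signals with traces $[a_{\sigma(i)},b_i]$. Let $G_\sigma$ be their sum.
\item Compute $c_\sigma:=g-G_\sigma$, which is a constant (see below).
\item If $c_\sigma\ge0$, output these signals together with $c_\sigma$ nondegenerate full signals.
\end{enumerate}

\begin{Proposition}\label{p-count} (cf.\ \cite[Proposition~6.3]{KL})
The outputs of Procedure~1 are exactly the maximizers. If $f$ has a robust decomposition, then the outputs are exactly the robust decompositions, and each comes from a single $\sigma$. If, in addition, $\bar f_*\ge\tau$, then there are exactly $p!=(\bar f^*-\bar f_*+\tau)!$ robust decompositions.
\end{Proposition}

\textbf{Proof.} Counting starts and ends as in~\eqref{e-key} gives $G_\sigma(x)-G_\sigma(x^\pm)=g(x)-g(x^\pm)$ for all $x$. Thus $g-G_\sigma$ is continuous and integer-valued, hence constant. Every output sums to $g$ and has no degenerate signal, so it is a maximizer. Conversely, the arcs of a maximizer pair the two lists, and its other signals are full, so it is an output.

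If one output is robust, the $2p$ points $a_i,b_i$ are distinct by Proposition~\ref{p-robust}. Then every output is robust, by the same proposition, and determines $\sigma$. Finally, at a maximum of $g$ we get $c_\sigma\ge\bar f^*-p=\bar f_*-\tau$. So no $\sigma$ is rejected when $\bar f_*\ge\tau$.~\qed

\begin{Remark}
Whether or not a robust decomposition exists, there are at most $p!$ maximizers. Two permutations give the same arcs only if they differ by rearranging equal entries of the lists. Hence, for $\bar f_*\ge\tau$, there are at least $p!/\prod_x|f(x^+)-f(x^-)|!$ maximizers.
\end{Remark}

\subsection{The count for an arbitrary minimum}

When $\bar f_*<\tau$, some permutations are rejected. The accepted ones can be counted by the argument that factors the rook polynomial of a Ferrers board~\cite{GJW}, which we include.

\begin{Proposition}\label{p-general}
If $f$ has a robust decomposition, then the number of its robust decompositions is
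\begin{equation}\label{e-general}
\sum_{j=0}^{\bar f_*}(-1)^j\binom pj\prod_{i=1}^p\big(g(b_i)-j\big).
\end{equation}
\end{Proposition}

\textbf{Proof.} Cut the circle at a point of continuity $z$ with $g(z)=\bar f_*$, order it counterclockwise from $z$, and number the ends so that $b_1<\dots<b_p$. Exactly $g(b_i)-\bar f_*+i-1$ starts precede $b_i$. Let $w_\sigma$ be the number of arcs of $\sigma$ that contain $z$, that is, the number of $i$ with $a_{\sigma(i)}>b_i$. Since $c_\sigma=\bar f_*-w_\sigma$, we must count the $\sigma$ with $w_\sigma\le\bar f_*$.

For an integer $t\ge0$, let $P(t)$ be the number of ways to assign to each $b_i$, without repetition, either a start preceding it or one of $t$ numbered tokens. Choosing for $b_1,b_2,\dots$ in turn gives
\[
P(t)=\prod_{i=1}^p\big(t+g(b_i)-\bar f_*\big).
\]
Now take an assignment that uses $k$ tokens, and replace these, in increasing order, by the $k$ unused starts in increasing order. This encodes it bijectively by a set of $k$ tokens, a permutation $\sigma$, and a set of $p-k$ arcs of $\sigma$ that avoid $z$. By Vandermonde's identity,
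\[
P(t)=\sum_\sigma\sum_{k=0}^p\binom tk\binom{p-w_\sigma}{p-k}=\sum_\sigma\binom{t+p-w_\sigma}{p}.
\]
Therefore $(1-y)^p\sum_{t\ge0}P(t)y^t=\sum_\sigma y^{w_\sigma}/(1-y)$ as formal power series. The coefficient of $y^{\bar f_*}$ is~\eqref{e-general} on the left and the required number on the right.~\qed

\begin{Example}
The function in~\cite[Example~3]{KL} has the sequence $[3,4,3,4,5,4,3,4,5,4]$. Here $\bar f_*=\tau=3$, $p=5$, and the values $g(b_i)$ are $4,5,4,5,4$. Formula~\eqref{e-general} gives $1600-2160+720-40=120=5!$, in agreement with Proposition~\ref{p-count}. For $g-1$, $g-2$ and $g-3$, whose minima are less than $\tau$, it gives $112$, $52$ and $4$. It follows that $120-112=8$ robust decompositions of $g$ have no full signal. This corrects a side remark at the end of~\cite[Section~4]{KL}, according to which there is only one.
\end{Example}

\end{document}
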